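# Curvature-Free Complexity of Adaptive Stepsizing for Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stepsizes are meant to protect stochastic gradient Langevin dynamics (SGLD) from regions of high curvature, yet their known guarantees deteriorate as the curvature grows. We ask whether the time-rescaled scheme SA-SGLD can be tuned so that curvature does not affect its cost at all. For log-concave targets it can. With no stepsize floor and the Sundman exponent $r=1/2$, SA-SGLD samples from $\pi\propto e^{-U}$ for every convex $U:\mathbb R^d\to\mathbb R$, with no smoothness or growth assumption. The potential enters only through the initial distance $R$ and the mean gradient norm $\Gamma=\mathbb E_\pi\|\nabla U\|$, which is always finite. With exact gradients, no memory and a simple restart rule, $\widetilde O(R^2\Gamma^2\varepsilon^{-4})$ steps give total variation error $\varepsilon$. The analysis also covers stepsizes computed from the current minibatch, and memory, which costs a logarithm of the largest gradient encountered. We show that a positive floor or any other exponent destroys this uniformity.

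## 1 Introduction

Sharp priors produce posteriors whose gradients are moderate on most of the mass and enormous on a thin set. A fixed stepsize has to be chosen for the thin set. Rajpal, Leimkuhler and Jiang [1] proposed SA-SGLD, which follows the SamAdams framework [2] in slowing the clock when the gradient norm is large and then reweighting the samples. Their experiments show gains on stiff targets. Their theory assumes a globally Lipschitz gradient and stepsizes within a fixed ratio of each other, so it does not separate SA-SGLD from SGLD.

We ask whether there is a setting of the hyperparameters for which the target can be made arbitrarily stiff at no extra cost. For convex potentials we answer this question and determine the settings. The resulting bound replaces the *supremum* of $\|\nabla U\|$ in the standard nonsmooth guarantee [3] by its *mean* under the target. The mean stays bounded as a prior steepens into a hard wall, while the Lipschitz constant and even the average curvature diverge. We know of no earlier guarantee for an explicit, unadjusted Langevin scheme that is uniform in this sense.

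## 2 Background

### 2.1 Stochastic Gradient MCMC without smoothness

We work at unit temperature. Let $U:\mathbb R^d\to\mathbb R$ be convex, normalized so that $\pi=e^{-U}$ is a probability density, and let $\nabla U$ be a measurable choice of subgradient. Given an unbiased estimate $G_n$ of $\nabla U(\theta_n)$, SGLD takes the step
$$\theta_{n+1}=\theta_n-\Delta t_{n+1}G_n+\sqrt{2\Delta t_{n+1}}\,\xi_{n+1},\qquad \xi_{n+1}\sim\mathcal N(0,I_d).\tag{1}$$

Let $R$ be the initial Wasserstein distance to $\pi$. With exact gradients, Durmus, Majewski and Miasojedow [3] reach total variation error $\varepsilon$ in $O(R^2\operatorname{Lip}(U)^2\varepsilon^{-4})$ steps, or in $O(R^2Ld\,\varepsilon^{-4})$ steps if $\nabla U$ is $L$-Lipschitz. Lehec [4] allows a hard constraint, but needs a projection and a Lipschitz potential on the support. Dalalyan and Karagulyan [5] sharpen the smooth theory using an average smoothness constant. Lytras, Makras and Sabanis [6] treat nonsmooth, semi-convex potentials by taming, with constants that depend on a polynomial growth bound.

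### 2.2 Adaptive SGMCMC

State-dependent steps are a known way to stabilize Euler schemes with superlinear drift [7, 8]. The closest work to ours is by Sahin et al. [9], whose family of stepsizes contains the memoryless, exact-gradient case of rule (3) below. They obtain Fisher information guarantees without convexity, also under heavy-tailed noise. They assume generalized $(L_0,L_1)$-smoothness, and their cost is polynomial in $L_0$ and $L_1$. In optimization, normalized subgradient steps need no global Lipschitz constant [10]. Our result is a sampling counterpart of that fact.

### 2.3 SA-SGLD

The scheme of [1] combines (1) with
$$\zeta_{n+1}=\rho\zeta_n+\frac{1-\rho}{\alpha}\big(\|G_n\|^2+\delta\big),\qquad \Delta t_{n+1}=\frac{m\zeta_{n+1}^r+M}{\zeta_{n+1}^r+1}\,\Delta\tau .\tag{2}$$
The same minibatch sets both the direction and the duration of a step. In [1], $m>0$ and $\rho=e^{-\alpha\Delta\tau}$. We allow $0\le m\le M$, $r>0$, $\delta\ge0$ and any $\rho\in[0,1)$, and take $\zeta_0=0$. The case $\rho=0$ is of practical interest: the main neural network experiment in [1] has $\rho=e^{-200}$.

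## 3 Methodology

A short computation suggests the right exponent. Consider a stationary chain (1) with exact gradients, finite second moments and any rule that selects $\Delta t_{n+1}$ before $\xi_{n+1}$. Let $\widehat\pi$ be the law of $\theta_n$ weighted by $\Delta t_{n+1}$. Equating $\mathbb E\|\theta_{n+1}\|^2$ and $\mathbb E\|\theta_n\|^2$ gives
$$\mathbb E_{\widehat\pi}\langle\theta,\nabla U\rangle-d=\frac{\mathbb E[\Delta t^2\|\nabla U\|^2]}{2\,\mathbb E[\Delta t]}\ \ge\ \tfrac12\,\mathbb E[\Delta t]\,\big(\mathbb E_{\widehat\pi}\|\nabla U\|\big)^2 .$$
The left side vanishes under $\pi$, so it measures bias. The lower bound involves only the first moment of the gradient, and is attained exactly when $\Delta t\propto1/\|\nabla U\|$.

We therefore take $m=0$ and $r=1/2$. With $h=M\Delta\tau$ and $\ell=h\sqrt{\alpha/(1-\rho)}$, rule (2) becomes
$$\frac1{\Delta t_{n+1}}=\frac1h+\frac{S_n}{\ell},\qquad S_n^2=\rho S_{n-1}^2+\|G_n\|^2+\delta,\qquad S_{-1}=0.\tag{3}$$
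Each step lasts at most $h$, and its drift has length at most $\ell$.

Let $t_n=\sum_{k\le n}\Delta t_k$. The number of gradient evaluations needed to reach physical time $T$ is $N_T=\min\{n:t_n\ge T\}$. Writing $N=N_T$, we consider the outputs
$$\mathcal A_T(f)=\frac1T\sum_{k=1}^{N}(t_k\wedge T-t_{k-1})f(\theta_k),$$
$$\widehat\theta_T=\theta_{N-1}-(T-t_{N-1})G_{N-1}+\sqrt{2(T-t_{N-1})+h}\;\xi,$$
where $\xi$ is an independent standard Gaussian. The first is the weighted average of [1], stopped at $T$. The second is a single sample, obtained by shortening the last step and adding noise of variance $h$.

## 4 Theoretical Results

All proofs are given in Appendix A. Except in the proof of Theorem 2, $C$ denotes a universal constant. In particular, it does not depend on $d$.

The first result bounds a second moment of the accumulated force by a first moment of the force.

**Lemma 1 (Accumulated force).** *Let $V:\mathbb R^d\to\mathbb R$ be convex, let $p\propto e^{-V}$ be a probability density, and put $\Gamma_p=\mathbb E_p\|\nabla V\|$. Let $Y$ be the stationary solution of $dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t$. If $\sqrt t\,\Gamma_p\le1$, then*
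$$\mathbb E\,\sup\sum_k\Big\|\int_{I_k}\nabla V(Y_s)\,ds\Big\|^2\le C\,t^{3/2}\,\Gamma_p,$$
*where the supremum is over all families of non-overlapping intervals $I_k\subset[0,t]$.*

**Theorem 1 (Curvature-free accuracy and cost).** *Let $\Gamma=\mathbb E_\pi\|\nabla U\|$, and assume:*

1. *$U:\mathbb R^d\to\mathbb R$ is convex.*
2. *$G_n=\mathsf G(\theta_n,\omega_n)$ with i.i.d. minibatches $\omega_n$. For every $\theta$, $\mathbb E\,\mathsf G(\theta,\omega)=\nabla U(\theta)$ and $\mathbb E\|\mathsf G(\theta,\omega)-\nabla U(\theta)\|^2\le\sigma^2$.*
3. *The stepsize is (3), with $h\le\ell^2$ and $\gamma:=\ell(\Gamma+\sigma+\sqrt\delta)\le1/8$.*

*Define*
$$R=\mathcal W_2(\operatorname{Law}\theta_0,\pi),\qquad b=\frac{2h\sigma^2}{\ell},\qquad B_T=\frac{R^2}{T}+\gamma\log\Big(2+\frac Th\Big)+Tb^2 .$$
*Then for every $T>0$, $N_T$ is almost surely finite and the following hold.*

*(a) $\operatorname{TV}(\operatorname{Law}\widehat\theta_T,\pi)\le C\sqrt{B_T}$.*

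*(b) For bounded Lipschitz $f$,*
$$|\mathbb E\mathcal A_T(f)-\pi(f)|\le C\|f\|_\infty\sqrt{B_T}+\operatorname{Lip}(f)\big(\ell+3\sqrt{hd}\big).$$

*(c) If $\theta_0$ is deterministic, then $N_T\le1+T/h+K_\rho Q$ for a random variable $Q\ge0$ with*
$$\mathbb EQ\le C\ell^{-2}\big(R^2+(T+h)\gamma+T^2b^2\big).$$
*Here $K_0=1$, and for $\rho>0$,*
$$K_\rho=\frac{1+\log\big(1+\max_{n\le N_T}\sqrt{\zeta_n}\big)}{1-\sqrt\rho}.$$

The term $Tb^2$ comes from the correlation between the stepsize and the minibatch. Running the sampler in epochs turns the decay $R^2/T$ into a geometric one.

**Corollary 1 (Complexity).** *Retain assumptions 1 and 2, and let $\rho=0$. Fix $\theta_0$ and upper bounds $R^2\ge\mathbb E_\pi\|\theta-\theta_0\|^2$ and $\bar\Gamma\ge\Gamma+\sigma+\sqrt\delta$. For $\varepsilon$ below a universal constant and suitable universal $C_0,C_1$, set*
$$\Lambda=\log\frac{2+R\bar\Gamma}{\varepsilon},\quad R_*=C_0R\log\frac1\varepsilon,\quad T=C_1R_*^2,\quad \ell=\frac{\varepsilon^2}{\bar\Gamma\Lambda},\quad h=\min\Big\{\ell^2,\frac{\ell\varepsilon}{\sigma^2\sqrt T}\Big\}.$$
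*An epoch resets the current point to $\theta_0$ if it is farther than $R_*$ from $\theta_0$, then runs SA-SGLD and returns $\widehat\theta_T$. After $\lceil\log_2(1/\varepsilon)\rceil$ epochs the total variation error is at most $C\varepsilon$. The expected number of gradient evaluations is at most*
$$C\Lambda^5\Big(1+\frac{R^2\bar\Gamma^2}{\varepsilon^4}+\frac{R^3\sigma^2\bar\Gamma}{\varepsilon^3}\Big).$$

We have $\Gamma\le\operatorname{Lip}(U)$, and $\Gamma^2\le\mathbb E_\pi\Delta U\le Ld$ in the smooth case. For exact gradients and a deterministic start, the corollary therefore matches both bounds quoted from [3] up to logarithms, while needing neither hypothesis.

To show that the choice of $(m,r)$ is forced, consider the convex potentials
$$U_L(\theta)=L\big(e^{(|\theta|-1)_+}-1\big)+\text{const},\qquad\theta\in\mathbb R,\quad L\ge1.$$
They satisfy $\Gamma=2\max\pi\le1$ and $\mathbb E_\pi\theta^2\le6$, so Theorem 1 applies uniformly in $L$.

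**Theorem 2 (No other setting is curvature-free).** *Fix the hyperparameters in (2). Run SA-SGLD on $U_L$ from $\theta_0=0$, with exact gradients and the same Gaussian variables for every $L$. Let $n_0$ be the first index with $|\theta_{n_0}|>1$. Then $n_0$ and $t_{n_0}$ are almost surely finite and do not depend on $L$. Almost surely, for each $T>t_{n_0}$:*

1. *If $m>0$ or $r<1/2$, then for all large $L$ the chain diverges, with $|\theta_{n_0+j}|\ge2^j$ for every $j$.*
2. *If $m=0$ and $r>1/2$, then $\liminf_{L\to\infty}N_T/L^{\min(2r-1,r)}>0$.*
3. *If $m=0$, $r=1/2$ and $\rho>0$, then $\liminf_{L\to\infty}N_T/\log L\ge2/\log(1/\rho)$.*

Case 1 includes fixed-step SGLD, where $m=M$. Case 3 shows that the logarithm in $K_\rho$ cannot be removed.

## 5 Examples

Convexity gives, for any point $x$ and radius $s$,
$$s\|\nabla U(\theta)\|\le\langle\theta-x,\nabla U(\theta)\rangle+\max_{\|v\|\le s}U(x+v)-U(\theta).$$
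Since $\mathbb E_\pi\langle\theta-x,\nabla U\rangle=d$, we obtain
$$\Gamma\le s^{-1}\Big(d+\max_{\|v\|\le s}U(x+v)-\min U\Big).\tag{4}$$
Thus one ball on which $U$ is moderate controls $\Gamma$, however steep $U$ is elsewhere.

**Sharp priors.** Up to a constant, let $U(\theta)=F(\theta)+\sum_i|\theta_i|^q$ with $q\ge2$. Here $F\ge0$ is a convex Lipschitz negative log-likelihood, as in logistic regression, and only $F$ is subsampled. By (4),
$$\Gamma\le d+1+F(0)+\operatorname{Lip}(F).$$
From $\langle\theta,\nabla F\rangle\ge-F(0)$ we also get $q\,\mathbb E_\pi\sum_i|\theta_i|^q\le d+F(0)$, and hence $\mathbb E_\pi\|\theta\|^2\le2d+F(0)$. One choice of hyperparameters and one budget therefore serve every $q$. By comparison, even for $F=0$ the mean curvature $\mathbb E_\pi\Delta U$ is of order $dq$.

**Isotropic targets.** Every isotropic log-concave density of the form considered here has $\Gamma\le Cd$ [11]. Starting from the mean with exact gradients, Corollary 1 gives $\widetilde O(d^3\varepsilon^{-4})$ steps for all of them.

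## 6 Conclusion

For convex potentials, time rescaling can remove curvature from the cost of SGLD and leave only the mean gradient norm. Within SA-SGLD this requires no stepsize floor and Adam's square-root exponent. Memory preserves the accuracy and adds a logarithmic cost.

## 7 Limitations and Future Work

Convexity is essential to our proof, so neural network likelihoods and the horseshoe prior are not covered. Our variance assumption is stronger than the state-dependent one in [1]. Tuning requires upper bounds on $R$ and $\Gamma$, and we do not claim that $\varepsilon^{-4}$ is optimal. Our results concern unadjusted gradient schemes: samplers that use exact density values and rejection steps attain better dependence on dimension and accuracy [12]. A natural next case is an arbitrary convex prior combined with a smooth nonconvex likelihood.

## Appendix A: Theoretical Results

We couple the algorithm to a diffusion in physical time and use monotonicity of the gradient, as in [4]. The passage to total variation uses coupling by change of measure [13], which was developed for discretizations in [14]. The use of time reversal follows [15]. The Poincaré step in Lemma 1 is inspired by the Stein kernel bound of [16], and the view of $\Gamma$ as a perimeter is standard in convex geometry [11]. The ingredients specific to our proof are Lemma 1 and the comparison with the eroded potential of Lemma 2.

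We use two standard facts.

* **(F1)** For finite convex $V$ with $e^{-V}$ integrable, the equation in Lemma 1 has a unique global strong solution. It is reversible for $p$, with Dirichlet form $\int\|\nabla f\|^2dp$ on $H^1(p)$ [17, 18].
* **(F2)** If $W$ is a Brownian motion and $v$ is progressively measurable, the law of $W+\int_0^\cdot v_s\,ds$ has relative entropy at most $\frac12\mathbb E\int\|v_s\|^2ds$ with respect to Wiener measure [19].

Throughout, $A_{s,t}=\int_s^t\nabla V(Y_u)\,du$.

### A.1 Proof of Lemma 1

**Step 1: smoothed Fisher information.** Let $p_t=p*\mathcal N(0,tI_d)=e^{-V_t}$ and $J_t=\mathbb E_{p_t}\|\nabla V_t\|^2$. Then $V_t$ is convex, $\nabla^2V_t\preceq I_d/t$, and $\int\|\nabla p_t\|\le\int\|\nabla p\|=\Gamma_p$. With $\mathbb B$ the unit ball, put
$$\Phi(s)=\int\max_{\|v\|\le s}p_t(x+v)\,dx=\int_0^\infty\operatorname{vol}\big(\{p_t\ge u\}+s\mathbb B\big)\,du .$$
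This is finite because $p_t$ decays exponentially. By the Steiner and coarea formulas, $\Phi$ is a polynomial with $\Phi(0)=1$ and $\Phi'(0)=\int\|\nabla p_t\|$. The function $(x,s)\mapsto\min_{\|v\|\le s}V_t(x+v)$ is jointly convex, so $\Phi$ is log-concave by Prékopa's theorem. Hence $\Phi(s)\le e^{s\Gamma_p}$.

Fix $x$, and let $a=\sqrt t\,\|\nabla V_t(x)\|$ and $k=\min(a,1)$. Moving a distance $k\sqrt t$ against the gradient lowers $V_t$ by at least $ka-k^2/2$. Moreover,
$$e^{ka-k^2/2}\ge1+a^2/2.$$
This is immediate for $a\le1$. For $a>1$ it follows from $e^y\ge1+y+y^2/2$ with $y=a-\frac12$. Integrating against $p_t$ gives $\Phi(\sqrt t)\ge1+tJ_t/2$. Therefore
$$tJ_t\le2\big(e^{\sqrt t\,\Gamma_p}-1\big)\le4\sqrt t\,\Gamma_p.\tag{5}$$

**Step 2: one interval.** Let $P_t$ be the semigroup of $Y$. Let $\mu$ be the sum of the spectral measures of the $d$ coordinate functions for the negative generator, so that $\int\lambda\,d\mu=d$. Set $F=\mathrm{id}-P_t\,\mathrm{id}$ and
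$$q(t)=\mathbb E_p\langle\nabla F,I_d\rangle_{\rm HS}=\int\lambda(1-e^{-\lambda t})\,d\mu .$$
Since $1-e^{-\lambda t}\le\min(1,\lambda t)$, we have
$$\mathbb E_p\|\nabla F\|_{\rm HS}^2\le q(t),\qquad\mathbb E_p\|F\|^2\le tq(t).$$

Let $X\sim p$ and $X'=X+\sqrt t\,\xi$. The conditional law of $X$ given $X'$ is $1/t$-strongly log-concave, so its Poincaré constant is at most $t$. Thus the bilinear form
$$\mathcal Q(F_1,F_2)=\mathbb E_p\langle\nabla F_1,\nabla F_2\rangle_{\rm HS}-t^{-1}\,\mathbb E\operatorname{tr}\operatorname{Cov}\big(F_1(X),F_2(X)\mid X'\big)$$
is positive semidefinite.

Tweedie's formula states that $\mathbb E[\xi\mid X']=\sqrt t\,\nabla V_t(X')$. It gives $X-\mathbb E[X\mid X']=-\sqrt t\,\xi+t\nabla V_t(X')$, and so
$$\mathcal Q(\mathrm{id},\mathrm{id})=tJ_t,\qquad \mathcal Q(F,\mathrm{id})=q(t)-\mathbb E\langle F(X),\nabla V_t(X')\rangle .$$
Cauchy–Schwarz, for $\mathcal Q$ and in $L^2$, now yields $q(t)\le2\sqrt{q(t)\,tJ_t}$. That is, $q(t)\le4tJ_t$.

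Next, $\sqrt2\,W_t=(Y_t-Y_0)+A_{0,t}$. Time reversal changes the sign of the first term and fixes the second, so they are orthogonal in $L^2$. As $q$ is increasing, (5) gives
$$\mathbb E\|A_{0,t}\|^2=2dt-2\int(1-e^{-\lambda t})\,d\mu=2\int_0^tq(s)\,ds\le32\,t^{3/2}\Gamma_p.\tag{6}$$

**Step 3: arbitrary intervals.** Let $\mathcal D_j$ be the dyadic partition of $[0,t]$ into $2^j$ intervals. Up to a null set, each $I_k$ is the union of its maximal dyadic subintervals, with at most two from each $\mathcal D_j$. Different $I_k$ use different dyadic intervals. By Minkowski's inequality,
$$\Big(\sum_k\|A_{I_k}\|^2\Big)^{1/2}\le\sum_{j\ge0}\Big(2\sum_{I\in\mathcal D_j}\|A_I\|^2\Big)^{1/2}.$$
The right side does not depend on the family. By (6), its $L^2$ norm is at most $8(t^{3/2}\Gamma_p)^{1/2}\sum_j2^{-j/4}$. ∎

### A.2 The eroded potential

In Sections A.2–A.4 we work under the assumptions of Theorem 1. Put $\eta=4\ell$ and
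$$V(y)=\max_{\|v\|\le\eta}U(y+v),\qquad z=\int e^{-V},\qquad p=e^{-V}/z .$$
The function $V$ is finite and convex.

**Lemma 2.** *We have $z\ge1-4\gamma\ge\frac12$, $p\le\pi/z$ and $\Gamma_p\le2\Gamma$. For every $x$, and every $y$ at which $V$ is differentiable,*
$$\langle x-y,\nabla U(x)-\nabla V(y)\rangle\ge\eta\|\nabla U(x)\|-\eta\|\nabla V(y)\|.\tag{7}$$

*Proof.* Let $\Omega_u=\{e^{-U}\ge u\}$. The coarea formula gives $\Gamma=\int_0^\infty\operatorname{Per}(\Omega_u)\,du$, which is finite because $\pi$ decays exponentially.

The set $\{e^{-V}\ge u\}$ is the inner parallel body of $\Omega_u$ at distance $\eta$. Perimeter is monotone under inclusion of convex sets, so every inner parallel body has perimeter at most $\operatorname{Per}(\Omega_u)$. The volume removed is the integral of these perimeters over distances in $[0,\eta]$, and is thus at most $\eta\operatorname{Per}(\Omega_u)$. Integrating over $u$ gives $z\Gamma_p\le\Gamma$ and $z\ge1-\eta\Gamma$. The bound $p\le\pi/z$ follows from $V\ge U$.

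For (7), convexity of $U$ gives
$$V(y)\ge U(x)+\langle\nabla U(x),y-x\rangle+\eta\|\nabla U(x)\|.$$
Let $v$ attain the maximum defining $V(y)$. Then $U(\cdot+v)\le V$ with equality at $y$, so every subgradient of $U$ at $y+v$ equals $\nabla V(y)$. Hence
$$U(x)\ge V(y)+\langle\nabla V(y),x-y\rangle-\eta\|\nabla V(y)\|.$$
Adding the two inequalities proves (7). ∎

The positive term in (7) will absorb the discretization errors that involve the algorithm's own gradient, however large it is.

### A.3 A steered coupling

Let $(X_0,Y_0)$, a Brownian motion $W$ and the minibatches $(\omega_n)$ be independent, with $Y_0\sim p$ and $\mathbb E\|X_0\|^2<\infty$. Let $Y$ be the diffusion for $V$ driven by $W$. Almost surely, $V$ is differentiable at $Y_t$ for almost every $t$.

Fix $T$ and a measurable function $\kappa:[0,T]\to[0,1/(2h)]$. Starting from $s_0=0$, let $G_n=\mathsf G(X_n,\omega_n)$, define $S_n$ by (3), and set
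$$\tau_n=\min\big\{T-s_n,\ (1/h+S_n/\ell)^{-1}\big\},\qquad s_{n+1}=s_n+\tau_n,\qquad Z_n=X_n-Y_{s_n},$$
$$X_{n+1}=X_n-\tau_nG_n+\sqrt2\,(W_{s_{n+1}}-W_{s_n})-\kappa(s_n)\tau_nZ_n .$$
For $\kappa=0$ this is SA-SGLD, with its last step shortened and then frozen at time $T$. Write $g_n=\nabla U(X_n)$ and $e_n=G_n-g_n$.

We condition in two ways.

* Let $\mathcal G_t$ be generated by $X_0$, $Y_0$, all the minibatches, and $W$ up to time $t$. Each $s_n$ is a stopping time, and $\tau_n$ and $g_n$ are $\mathcal G_{s_n}$-measurable.
* Let $\mathbb E_n$ denote expectation given $X_0$, $Y_0$, all of $W$, and $\omega_0,\dots,\omega_{n-1}$. This fixes $s_n$, $Z_n$, $g_n$ and $S_{n-1}$, and averages over $\omega_n$.

**Lemma 3 (Same-minibatch steps).** *We have $\tau_n\|G_n\|\le\ell$, and*
$$\mathbb E_n[\tau_n^2]\,\|g_n\|^2\le2\ell\,\mathbb E_n[\tau_n]\,\|g_n\|,\qquad \mathbb E_n[\tau_n\|e_n\|]\le2\sigma\,\mathbb E_n[\tau_n],\qquad \|\mathbb E_n[\tau_ne_n]\|\le b\,\mathbb E_n[\tau_n] .$$

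*Proof.* The first bound follows from $S_n\ge\|G_n\|$. For the others we may assume $s_n<T$. Let $\bar\tau$ be the value of $\tau_n$ with $g_n$ in place of $G_n$, so that $\bar\tau\|g_n\|\le\ell$. As $1/\tau_n$ is a $1/\ell$-Lipschitz function of $G_n$,
$$|\tau_n-\bar\tau|\le h\bar\tau\|e_n\|/\ell .$$
Since $h\sigma/\ell\le\ell\sigma\le\frac18$, we get $\mathbb E_n\tau_n\ge\frac78\bar\tau$ and $(\mathbb E_n\tau_n^2)^{1/2}\le\frac98\bar\tau$. These give the first two displayed bounds, the second by Cauchy–Schwarz. The third follows from
$$\|\mathbb E_n[\tau_ne_n]\|=\|\mathbb E_n[(\tau_n-\bar\tau)e_n]\|\le h\bar\tau\sigma^2/\ell. \qquad ∎$$

Now define the nonnegative quantities
$$a_n=\max_{s_n\le t\le s_{n+1}}\|A_{s_n,t}\|,\qquad H_t=\max_{0\le s\le h\wedge t}\big\langle Y_t-Y_{t-s}-A_{t-s,t},\,\nabla V(Y_t)\big\rangle,$$
$$\mathcal E_n=\gamma\tau_n+a_n^2+\int_{s_n}^{s_{n+1}}\big(\ell\|\nabla V(Y_t)\|+H_t\big)\,dt .$$
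For fixed $t$, reversibility shows that $s\mapsto(Y_{t-s}-Y_t+A_{t-s,t})/\sqrt2$ is a Brownian motion independent of $Y_t$. Hence $\mathbb EH_t\le2\sqrt h\,\Gamma_p\le4\gamma$.

The steps starting in $[jh,(j+1)h)$ are non-overlapping subintervals of $[jh,(j+2)h]$. Lemma 1 applies to this interval because $\sqrt{2h}\,\Gamma_p\le2\sqrt2\,\gamma\le1$. Thus, for every $j$,
$$\mathbb E\sum_{n:\,s_n\in[jh,(j+1)h)}\mathcal E_n\le Ch\gamma.\tag{8}$$

**Lemma 4 (One step).** *Write $\kappa_n=\kappa(s_n)$. For every bounded measurable $\chi\ge0$,*
$$\mathbb E\,\chi(s_n)\Big[\frac{\|Z_{n+1}\|^2}{1-\kappa_n\tau_n}-(1-\kappa_n\tau_n)\|Z_n\|^2+\ell\tau_n\|G_n\|\Big]\le\mathbb E\,\chi(s_n)\big[2b\tau_n\|Z_n\|+C\mathcal E_n\big].$$

*Proof.* Drop the index $n$, and write $s=s_n$, $Z'=Z_{n+1}$ and $A=A_{s,s+\tau}$. All integrals below are over $[s,s+\tau]$. We have
$$Z'=(1-\kappa\tau)Z-(\tau G-A),$$
so all the $Z_n$ are square integrable by induction. Since $\kappa\tau\le\frac12$ and $\tau\|G\|\le\ell$,
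$$\frac{\|Z'\|^2}{1-\kappa\tau}-(1-\kappa\tau)\|Z\|^2\le-2\langle Z,\tau G-A\rangle+4\ell\tau\|G\|+4a^2 .$$
Using $Z=(X-Y_t)+(Y_t-Y_s)$, we split
$$\begin{aligned}-2\langle Z,\tau G-A\rangle={}&-2\tau\langle Z,e\rangle-2\int\langle X-Y_t,\,g-\nabla V(Y_t)\rangle\,dt\\&-2\int\langle Y_t-Y_s,\,g\rangle\,dt+2\int\langle Y_t-Y_s,\,\nabla V(Y_t)\rangle\,dt .\end{aligned}$$
The weight $\chi(s)$ is fixed under both conditionings. We bound the four terms in order.

1. By Lemma 3, the first contributes at most $2b\tau\|Z\|$ in expectation.
2. By (7), the second is at most $-8\ell\tau\|g\|+8\ell\int\|\nabla V(Y_t)\|\,dt$.
3. In the third, write $Y_t-Y_s=\sqrt2(W_t-W_s)-A_{s,t}$. The Brownian part is integrable by Lemma 3 and has mean zero given $\mathcal G_s$. The remainder is at most $2\tau\|g\|a\le\tau^2\|g\|^2+a^2$. By Lemma 3, it contributes at most $2\ell\tau\|g\|+a^2$ in expectation.
4. Since $2\int\langle A_{s,t},\nabla V(Y_t)\rangle\,dt=\|A\|^2$, the fourth is at most $a^2+2\int H_t\,dt$.

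After adding $\ell\tau\|G\|$ to both sides, it remains to bound $5\ell\tau\|G\|$. By Lemma 3, this contributes at most $5\ell\tau\|g\|+10\gamma\tau$ in expectation. The total coefficient of $\ell\tau\|g\|$ is $-8+2+5<0$, so that term can be dropped. ∎

### A.4 Proof of Theorem 1

**Finiteness of $N_T$.** By conditioning, we may take $X_0=\theta_0$ deterministic. Then $\mathbb E\|Z_0\|^2\le2R^2$ by Lemma 2. Choose $\kappa=0$ and $\chi(s)=1-s/(2T)$. We have $\|Z_n\|\le\|Z_{n+1}\|+\ell+a_n$, $b\ell\le\gamma$ and $\tau_n\le\ell^2$. Young's inequality therefore gives
$$2b\tau_n\|Z_n\|\le\frac{\tau_n}{2T}\|Z_{n+1}\|^2+2Tb^2\tau_n+C\mathcal E_n .$$
Since $\frac12\le\chi\le1$ and $\chi(s_n)-\tau_n/(2T)=\chi(s_{n+1})$, Lemma 4 telescopes. With (8), we obtain
$$\frac\ell2\,\mathbb E\sum_n\tau_n\|G_n\|\le2R^2+2T^2b^2+C(T+h)\gamma.\tag{9}$$

Suppose that $s_n<T$ for all $n$. The total drift is almost surely finite by (9), so $(X_n)$ is bounded. Convex functions have locally bounded subgradients, so $(g_n)$ is bounded too. Also, $\mathbb E\sum_{j\le n}\rho^{n-j}\|e_j\|^2\le\sigma^2/(1-\rho)$. Fatou's lemma then gives $\liminf S_n<\infty$ almost surely on this event, contradicting $\sum_n\tau_n\le T$. Hence $N_T<\infty$ almost surely.

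**Part (c).** Put
$$x_n=hS_n/\ell=\sqrt{\zeta_{n+1}},\qquad y_n=h(\|G_n\|+\sqrt\delta)/\ell,\qquad Q=\ell^{-1}\sum_n\tau_n(\|G_n\|+\sqrt\delta).$$
The bound on $\mathbb EQ$ follows from (9). In the rest of this part, sums run over $0\le n\le N_T-2$, where $\tau_n=h/(1+x_n)$. Then
$$N_T-1\le\frac Th+\sum\frac{x_n}{1+x_n},\qquad\sum\frac{y_n}{1+x_n}\le Q .$$
If $\rho=0$, then $x_n\le y_n$ and we are done.

Otherwise, $0\le x_n-\sqrt\rho\,x_{n-1}\le y_n$. Let
$$w_n=\log\frac{1+x_n}{1+\sqrt\rho\,x_{n-1}}\in[0,\log(1+x_n)].$$
The inequality $w\le(1+w)(1-e^{-w})$ gives
$$w_n\le\big(1+\log(1+x_n)\big)\frac{y_n}{1+x_n}.$$
Shifting the index in the denominators and using $x_{-1}=0$, we also have
$$\sum w_n\ge\sum\log\frac{1+x_n}{1+\sqrt\rho\,x_n}\ge(1-\sqrt\rho)\sum\frac{x_n}{1+x_n}.$$
Together these bounds prove (c).

**Part (a).** We may assume $R<\infty$. Take an optimal coupling of $\operatorname{Law}\theta_0$ and $\pi$, and reweight it by the factor $p/\pi\le1/z$ evaluated at the second coordinate. Let $(X_0,Y_0)$ have the resulting law. Then
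$$Y_0\sim p,\qquad\mathbb E\|Z_0\|^2\le2R^2,\qquad\operatorname{TV}(\operatorname{Law}X_0,\operatorname{Law}\theta_0)\le1-z\le4\gamma.$$

Let $D(s)=T+2h-s$, choose $\kappa=\chi=1/D$, and put $u_n=Z_n/D(s_n)$. Since $1-\kappa_n\tau_n=D(s_{n+1})/D(s_n)$, Lemma 4 gives
$$\mathbb E\Big[\frac{\|Z_{n+1}\|^2}{D(s_{n+1})}-\frac{\|Z_n\|^2}{D(s_n)}+\tau_n\|u_n\|^2\Big]\le\mathbb E\Big[2b\tau_n\|u_n\|+\frac{C\mathcal E_n}{D(s_n)}\Big].$$
Use $2b\|u_n\|\le\frac12\|u_n\|^2+2b^2$ and sum over $n$. By (8), the terms containing $\mathcal E_n$ total at most
$$C\gamma\sum_{j:\,jh<T}\frac{h}{T+h-jh}\le C\gamma\log\Big(2+\frac Th\Big).$$
Hence, for every $n$,
$$\mathbb E\frac{\|Z_n\|^2}{D(s_n)}+\frac12\,\mathbb E\sum_{k<n}\tau_k\|u_k\|^2\le CB_T.\tag{10}$$

Let $u(t)=u_n$ on $[s_n,s_{n+1})$, and zero elsewhere. The steered chain is exactly the unsteered algorithm driven by
$$\widetilde W=W-2^{-1/2}\int_0^\cdot u(t)\,dt.$$
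Apply (F2) conditionally on $\mathcal G_0$. By (10), the law of $(X_0,(\omega_n),\widetilde W)$ has relative entropy at most $CB_T$ with respect to that of $(X_0,(\omega_n),W)$.

By absolute continuity, the steered chain also reaches $T$ in finitely many steps. Call its final point $X_*$. Pinsker's inequality and the bound on the initial laws give
$$\operatorname{TV}\big(\operatorname{Law}\widehat\theta_T,\operatorname{Law}(X_*+\sqrt h\,\xi)\big)\le4\gamma+C\sqrt{B_T}.$$
By (10) and Fatou's lemma, $\mathbb E\|X_*-Y_T\|^2\le ChB_T$. Since $\operatorname{TV}(\mathcal N(x,hI_d),\mathcal N(y,hI_d))\le\|x-y\|/(2\sqrt h)$, it follows that
$$\operatorname{TV}\big(\operatorname{Law}(X_*+\sqrt h\,\xi),\,p*\mathcal N(0,hI_d)\big)\le C\sqrt{B_T}.$$
Finally,
$$\operatorname{TV}\big(p*\mathcal N(0,hI_d),p\big)\le\tfrac12\sqrt h\,\mathbb E\int|\langle\xi,\nabla p\rangle|\le\tfrac12\sqrt h\,\Gamma_p\le\gamma,$$
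and $\operatorname{TV}(p,\pi)\le4\gamma$. As $\gamma\le C\sqrt{B_T}$, the triangle inequality proves (a).

**Part (b).** We have $\mathcal A_T(f)=T^{-1}\int_0^Tf(\theta_{N_t})\,dt$. Realize all the outputs $\widehat\theta_t$ from one unsteered run, using Brownian increments. The time $t_{N_t}$ is $\mathcal G_t$-measurable and lies in $[t,t+h]$, so
$$\mathbb E\|\theta_{N_t}-\widehat\theta_t\|\le\ell+\sqrt{2hd}+\sqrt{hd}.$$
Now apply (a) at each time $t$, and use $T^{-1}\int_0^T\sqrt{B_t}\,dt\le C\sqrt{B_T}$. ∎

### A.5 Proof of Corollary 1

By Borell's lemma, $\pi(\|\theta-\theta_0\|>sR)\le Ce^{-s/C}$. Choose $C_0$ so that $R_*\ge R$ and $\pi(\|\theta-\theta_0\|>R_*)\le\varepsilon$. The parameters satisfy $\gamma\le\varepsilon^2/\Lambda$, $Tb^2\le4\varepsilon^2$ and
$$\frac Th\le C\Lambda^4\Big(\frac{R^2\bar\Gamma^2}{\varepsilon^4}+\frac{R^3\sigma^2\bar\Gamma}{\varepsilon^3}\Big).$$
In particular $\log(2+T/h)\le C\Lambda$, so the last two terms of $B_T$ total at most $C\varepsilon^2$.

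Let $P$ be the Markov kernel of an epoch. After the possible reset, the starting point is within Wasserstein distance $2R_*$ of $\pi$. For $C_1$ large and $\varepsilon$ small, Theorem 1(a) gives $\operatorname{TV}(P(x,\cdot),\pi)\le\frac14$ for every $x$. Thus $P$ contracts total variation by a factor $\frac12$.

From the initial law $\pi$, a reset has probability at most $\varepsilon$. Theorem 1(a), with initial distance zero, therefore gives $\operatorname{TV}(\pi P,\pi)\le C\varepsilon$. It follows that
$$\operatorname{TV}(P^k(\theta_0,\cdot),\pi)\le2^{-k}+C\varepsilon .$$
By Theorem 1(c), each epoch has expected cost at most $C(1+T/h)$. There are at most $C\Lambda$ epochs. ∎

### A.6 Proof of Theorem 2

Here the constants $c,C>0$ may depend on the hyperparameters, but not on $L$. We keep $h=M\Delta\tau$.

Before $n_0$ the gradient vanishes. The chain is then a Gaussian random walk whose stepsizes are deterministic, bounded below and independent of $L$. This proves the claims about $n_0$ and $t_{n_0}$, and shows that $\theta_{n_0}$ does not depend on $L$.

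By the law of large numbers, there is almost surely a finite $\Xi\ge1$ with $\sum_{i=1}^j|\xi_{n_0+i}|\le\Xi j$ for all $j$. Whenever $|\theta_n|>1$, we have $|G_n|=Le^{|\theta_n|-1}\ge L$.

**Case 1.** If $|G_n|\ge1$ is the largest gradient so far, then $\zeta_{n+1}\le(1+\delta)G_n^2/\alpha$. Hence $\Delta t_{n+1}|G_n|\ge c|G_n|^a$, where $a=1$ if $m>0$ and $a=1-2r>0$ otherwise. Take $L$ so large that
$$cL^ae^{a(x-1)}\ge(3+\sqrt{2h}\,\Xi)\,x\qquad\text{for all }x\ge1.$$
Let $n=n_0+j$, and suppose that $|\theta_n|\ge2^j$ and that $\theta_n$ has the largest modulus so far. This holds for $j=0$. Then
$$|\theta_{n+1}|\ge(3+\sqrt{2h}\,\Xi)|\theta_n|-|\theta_n|-\sqrt{2h}\,\Xi\,(j+1)\ge2|\theta_n|,$$
and the claim follows by induction.

**Case 2.** While $|\theta_n|>1$, the bound $\zeta_{n+1}\ge(1-\rho)G_n^2/\alpha$ gives
$$\Delta t_{n+1}\le CL^{-2r},\qquad\Delta t_{n+1}|G_n|\le CL^{1-2r}.$$
Let $a=\min(2r-1,r)$. The first $j$ such steps move the chain by at most $C\Xi jL^{-a}$ and advance the clock by at most $CjL^{-a}$. Before the run ends, either the displacement must reach $|\theta_{n_0}|-1>0$ or the elapsed time must reach $T-t_{n_0}>0$. Both require $j$ to be at least a positive multiple of $L^a$.

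**Case 3.** We have $\zeta_{n_0+1+j}\ge\rho^j(1-\rho)L^2/\alpha$ for every $j\ge0$. Summing the corresponding stepsizes gives $t_{n_0+j}-t_{n_0}\le C\rho^{-j/2}/L$. Reaching $T$ therefore requires
$$j\ge\frac{2\log\big((T-t_{n_0})L/C\big)}{\log(1/\rho)}. \qquad ∎$$
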